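# Tight Berry–Esseen Bounds for Convex Sets and the Confidence of PAC-Bayes Guarantees for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment-based guarantees for linear classifiers control the projected empirical mean for all weight vectors, or all posteriors, at once. Every such guarantee states that the empirical mean lies in a convex set. We determine how far the probability of this event can be from its value for Gaussian data. For $m$ i.i.d. samples in $\mathbb R^n$ with standardized version $\mathbf v$, the gap is at most $c\min(\mathbb E|\mathbf v|^3,\sqrt{\mathbb E|\mathbf v|^4})/\sqrt m$ for every convex set, where $c$ is an absolute constant. This bound is tight. It removes the factor $n^{1/4}$ from Bentkus's Berry–Esseen theorem, and so answers the question he left open. When $|\mathbf v|\in\mathcal O(\sqrt n)$, it lowers the sufficient sample size from order $n^{5/2}$ to the optimal order $n^2$. For sub-Gaussian vectors whose variance proxy equals their covariance, order $n$ samples suffice. For these vectors, a slightly perturbed empirical mean is close to Gaussian in total variation with order $\sqrt n$ samples, and this order is optimal.

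## 1 Introduction

The risk of a linear classifier can be bounded from the mean and covariance of the data alone [16], and this fact underlies minimax probability machines [14]. Honorio and Jaakkola [13] turned such bounds into PAC-Bayes finite-sample guarantees. They used the Chi-squared divergence for general random variables, and the Kullback-Leibler divergence for sub-Gaussian ones. They also asked for guarantees that hold for all weight vectors when the data is unbounded. Later work obtained Kullback-Leibler bounds under heavy tails by replacing the empirical mean with robust estimators [7].

We keep the empirical mean and treat all such guarantees together. A bound on the projected mean that holds for all posteriors is an intersection of halfspaces, and every compact convex set arises in this way. For $m$ samples in dimension $n$, the largest gap between its true confidence level and its Gaussian level is therefore:

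$$\Delta_m=\sup_{C\text{ convex}}\left|\mathbb P\left[\tfrac1{\sqrt m}\textstyle\sum_{i=1}^m\mathbf v^{(i)}\in C\right]-\mathbb P[\mathbf g\in C]\right|\tag{1}$$

where the $\mathbf v^{(i)}$ are the standardized samples and $\mathbf g$ is a standard Gaussian vector.

The dependence of $\Delta_m$ on the dimension is a classical problem [3, 23, 12]. Nagaev [17] showed that $\Delta_m$ can be of order $\mathbb E|\mathbf v|^3/\sqrt m$. Bentkus [2] proved that $\Delta_m\le400\,n^{1/4}\,\mathbb E|\mathbf v|^3/\sqrt m$, and left open whether $n^{1/4}$ can be removed. Raič [21] improved the constant. Fang and Koike [10] obtained $n^{1/4}\sqrt{\mathbb E|\mathbf v|^4/m}$ up to a logarithm. When $|\mathbf v|\in\mathcal O(\sqrt n)$, their bound needs at least order $n^{5/2}$ samples, as do the bounds derived from Wasserstein estimates [24, 9, 5]. Recent work also treats rectangles [8] and dimension-free Wasserstein couplings [22]. For general convex sets, the factor $n^{1/4}$ enters as the maximal Gaussian perimeter, which really is of that order [1, 18].

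We show that the factor is nevertheless unnecessary. For i.i.d. samples with positive definite covariance and a finite third moment:

$$\Delta_m\le\frac{c}{\sqrt m}\min\left(\mathbb E|\mathbf v|^3,\sqrt{\mathbb E|\mathbf v|^4}\right)\tag{2}$$

with an absolute constant $c$ (Theorem 4). The dimension enters only through the moments. Both terms are tight, and the resulting sample size $n^2$ is needed even when $|\mathbf v|=\sqrt n$ (Theorem 5).

Under the sub-Gaussian assumption of [13], in which the variance proxy equals the covariance, we obtain $\Delta_m\le c\sqrt{n/m}$. After adding Gaussian noise whose covariance is a small multiple of that of the empirical mean, order $\sqrt n$ samples give closeness in total variation (Theorem 8). The coordinates may be dependent. Improved rates under vanishing third moments were previously obtained from a Poincaré inequality [11], which we do not assume.

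The proof of eq.(2) has two new parts. First, we smooth with *anisotropic* noise fitted to the distribution, whose covariance has a Frobenius norm controlled by the moments alone. This step refines the exchangeable-pair representation of the score due to Bonis [5], who built on [15]. Second, we remove the noise at a cost that depends only on this Frobenius norm. To do so, we follow the noisy sum backwards in time and test one halfspace at each stage. We combine these parts with Bergström's method of compositions [3] and Nazarov's perimeter theorem [18].

## 2 Preliminaries

A sample consists of a label $y\in\{-1,+1\}$ and features $\mathbf x\in\mathbb R^n$, which may include a constant. Let $\mathbf z=y\mathbf x$. The risk of a weight vector $\mathbf w$ is $\mathcal R(\mathbf w)=\mathbb P[\mathbf w^{\mathrm T}\mathbf z\le0]$. We assume that $\mathbf z$ has mean $\boldsymbol\mu$ and positive definite covariance $\boldsymbol\Sigma$. Let $\widehat{\boldsymbol\mu}$ be the average of $m$ independent copies of $\mathbf z$, and define:

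$$\mathbf v=\boldsymbol\Sigma^{-1/2}(\mathbf z-\boldsymbol\mu),\qquad\beta=\min\left(\mathbb E|\mathbf v|^3,\sqrt{\mathbb E|\mathbf v|^4}\right)$$

We assume that $\beta<\infty$. Jensen's inequality gives $\beta\ge n$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a signed measure, $\|\cdot\|$ is the total mass of its absolute value, so the total variation distance $d_{TV}$ is half the norm of the difference. The letter $c$ denotes an absolute constant that may change from line to line.

*Products and powers of measures are convolutions.* Let $\mathcal V$ be the law of $\mathbf v$, and let $\mathcal N_\Gamma$ be the centered Gaussian law with covariance $\Gamma$. Put $\mathcal N=\mathcal N_I$ and $\mathcal N^t=\mathcal N_{tI}$. Then $\Delta_m=\sup_C|\mathcal V^m(C)-\mathcal N^m(C)|$ over convex Borel sets. By inner regularity, compact convex sets give the same supremum. We often use the identity:

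$$\mathcal V^r-\mathcal N^r=\textstyle\sum_{i=0}^{r-1}(\mathcal V-\mathcal N)\,\mathcal N^{i}\,\mathcal V^{r-1-i}\tag{3}$$

The signed distance to a nonempty compact convex set $C$ is $\phi(x)=\max_{|u|=1}\min_{x'\in C}u^{\mathrm T}(x-x')$. It is convex and 1-Lipschitz, and $C=\{\phi\le0\}$. A measurable choice $u(x)$ of the maximizing unit vector satisfies:

$$(\forall x,x')\quad\phi(x')\ge\phi(x)+u(x)^{\mathrm T}(x'-x)\tag{4}$$

We refer to [6] for Pinsker's inequality, Gaussian concentration and the Gaussian log-Sobolev inequality.

## 3 Bounds for Convex Sets

The following lemma serves both general and sub-Gaussian random variables. It turns an estimate of *constant* accuracy for one smoothed block of samples into a rate for the unsmoothed sum.

**Lemma 1.** *Let $k\ge1$ be an integer and let $\Theta$ be a positive definite matrix. Assume that:*

$$(\forall t\ge k)\ \ \|(\mathcal V-\mathcal N)\mathcal N^t\|\le\frac{\sqrt k}{60\,t^{3/2}},\qquad\|(\mathcal V^k-\mathcal N^k)\mathcal N_\Theta\|\le\frac1{20}\tag{5}$$

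*Then $\Delta_m\le c\sqrt{(k+\|\Theta\|_F)/m}$ for all $m\ge1$.*

*Proof.* Let $\mathcal U$ and $\mathcal G$ be the images of $\mathcal V^k$ and $\mathcal N^k$ under $\Theta^{-1/2}$. By eqs.(3) and (5):

$$(\forall i\ge0)\quad\|(\mathcal U-\mathcal G)\mathcal G^i\mathcal N\|\le\tfrac1{20}(1+i)^{-3/2}\tag{6}$$

Let $\nu_l=\mathcal U^l-\mathcal G^l$, so that $\sup_C|\nu_l(C)|=\Delta_{kl}$. Let $\theta^2=\max(1,\|\Theta\|_F/k)$.

It suffices to show that $\Delta_{kl}\le c\theta/\sqrt l$ for all $l\ge1$. Indeed, the lemma is trivial for $m<k$. For $m=kl+r$ with $0\le r<k$, we write $\mathcal V^m-\mathcal N^m=\mathcal V^r(\mathcal V^{kl}-\mathcal N^{kl})+(\mathcal V^r-\mathcal N^r)\mathcal N^{kl}$ and obtain $\Delta_m\le\Delta_{kl}+l^{-3/2}$.

Fix any $l_0$. Let $\Lambda$ be the maximum of $\Delta_{kl}\sqrt l/\theta$ over $l\le l_0$, attained at $l=L$, and put $\varepsilon=\theta/\sqrt L$. We show that $\Lambda\le c$. We may assume $\varepsilon\le1/100$, since otherwise $\Lambda\le100$. The inverse covariance $A=\Theta/(kL)$ of $\mathcal G^L$ satisfies $\|A\|_F\le\varepsilon^2$.

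Let $J$ be the smallest power of two with $J\ge4\log(1/\varepsilon)$. Then $J\ge32$, $J\varepsilon\le1$ and $2^{-J/2}\le e^{-J/4}\le\varepsilon$. A *level* is an element $j$ of $\{16,32,\dots,J\}$.

Let $Y_t=S+B_t$, where $B$ is a standard Brownian motion independent of $S$. Under $\mathbb P$ we take $S\sim\mathcal U^L$, and under $\mathbb P'$ we take $S\sim\mathcal G^L$. Let $R_j=(I+jA)^{-1}$, so that $I/2\preceq R_j\preceq I$. Under $\mathbb P'$ and given $(Y_t)_{t\ge j}$, the vector $S$ is distributed as $R_jY_j+N_j$ with an independent $N_j\sim\mathcal N_{jR_j}$.

**Shells.** Fix a nonempty compact convex set $C$ with signed distance $\phi$. For each level, define:

$$O_j=\{x:\phi(R_jx)\le j\},\quad I_j=\left\{x:\mathbb P[\phi(R_jx+N_j)\le-j]\ge\tfrac12\right\},\quad\mathcal S_j=O_j\setminus I_j$$

The set $O_j$ is convex. So is $I_j$, because convolution preserves log-concavity [20]. By eq.(4), we have $I_j\subseteq O_j$. We also set $\mathcal S_{2J}=\mathbb R^n$.

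For a Borel set $\mathcal S$, let $\|\nu\|_{\mathcal S}=\sup_x|\nu|(\mathcal S+x)$. If $X$ is distributed as a translate of $\mathcal G^l$, then $R_jX$ is Gaussian, and its inverse covariance has Frobenius norm at most $4\theta^2/l$. Moreover:

$$\mathbb P[X\in\mathcal S_j]\le\mathbb P[-j<\phi(R_jX)\le j]+2\,\mathbb P[\phi(R_jX)\le-j<\phi(R_jX+N_j)]$$

Appendix A bounds both terms. Hence, for an absolute constant $c_1\ge1$:

$$(\forall l\ge1)\quad\|\mathcal G^l\|_{\mathcal S_j}\le c_1j\theta/\sqrt l\tag{7}$$

Define $d_j=\|\nu_L\mathcal N^{j/2}\|_{\mathcal S_{2j}}$. By eqs.(17) and (19) in Appendix B, we have $d_J\le3\varepsilon$, and $d_j\le2^{1-j/2}(2c_1j+\Lambda)\varepsilon+2c_1j\varepsilon^2$ for $j<J$. Summing over the levels and using $J\varepsilon\le1$:

$$\textstyle\sum_jd_j\le c\varepsilon+\Lambda\varepsilon/100\tag{8}$$

Let $F$ be an event that is determined by $(Y_t)_{t\ge j/2}$ and contained in $\{Y_{2j}\in\mathcal S_{2j}\}$. Its conditional probability given $Y_{j/2}=x$ is the same under $\mathbb P$ and $\mathbb P'$, and is at most $\mathbb P[x+B_{3j/2}\in\mathcal S_{2j}]$. Integrating against $|\nu_L\mathcal N^{j/2}|$ gives:

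$$|\mathbb P[F]-\mathbb P'[F]|\le d_j\tag{9}$$

**Upper bound on $\mathbb P[S\in C]$.** Let $T$ be the largest level $j$ with $Y_j\notin\mathcal S_j$, and let $T=0$ if there is none. The event $\{T=j\}$ is determined by $(Y_t)_{t\ge j}$ and is contained in $\{Y_{2j}\in\mathcal S_{2j}\}$. Let $u_j=u(R_jY_j)$ and:

$$F_j=\left\{T=j,\ \ u_j^{\mathrm T}(2Y_{j/2}-Y_j-R_jY_j)<-j\right\}$$

Note that $2Y_{j/2}-Y_j=S+(2B_{j/2}-B_j)$. The last term has law $\mathcal N^j$ and is independent of $(S,(Y_t)_{t\ge j})$. If $S\in C$ and $Y_j\notin O_j$, then eq.(4) gives $u_j^{\mathrm T}(S-R_jY_j)<-j$. By the symmetry of $\mathcal N^j$:

$$\mathbb P[T=j,\ Y_j\notin O_j,\ S\in C]\le2\,\mathbb P[F_j]$$

It follows that:

$$\mathbb P[S\in C]\le\mathbb P[T=0]+\textstyle\sum_j\mathbb P[T=j,\ Y_j\in I_j]+2\sum_j\mathbb P[F_j]\tag{10}$$

By eq.(9), replacing $\mathbb P$ with $\mathbb P'$ on the right-hand side costs at most $4\sum_jd_j$. Here we use level 16 for the event $\{T=0\}$.

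Under $\mathbb P'$, condition on $(Y_t)_{t\ge j}$. The scalar in the definition of $F_j$ is then a centered Gaussian with variance at most $2j$. Thus $\mathbb P'[F_j]\le e^{-j/4}\,\mathbb P'[T=j]$. If $Y_j\in I_j$, then $\phi(S)$ is a $\sqrt j$-Lipschitz function of a standard Gaussian vector, with a median of at most $-j$. In that case, $S\notin C$ has conditional probability at most $e^{-j/2}$. Under $\mathbb P'$, the right-hand side of eq.(10) is therefore at most:

$$\mathbb P'[S\in C]+\mathbb P'[T=0]+3\textstyle\sum_je^{-j/4}\,\mathbb P'[T=j]$$

By eq.(7), we have $\mathbb P'[T=0]\le16c_1\varepsilon$, and $\mathbb P'[T=j]\le2c_1j\varepsilon$ for $j<J$. The term $j=J$ is at most $3\varepsilon$. Together with eq.(8):

$$\mathbb P[S\in C]\le\mathbb P'[S\in C]+c\varepsilon+\Lambda\varepsilon/25$$

**Upper bound on $\mathbb P[S\notin C]$.** We have:

$$\mathbb P[S\notin C]\le\mathbb P[\phi(Y_{16})>-16]+\mathbb P[\phi(S)>0,\ \phi(Y_{16})\le-16]$$

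By eq.(18) in Appendix B and then by Appendix A, the first term is at most $\mathbb P'[S\notin C]+c\varepsilon+2^{-16}\Lambda\varepsilon$. The variable $g=-u(S)^{\mathrm T}B_{16}/4$ is standard normal and independent of $S$. By eq.(4), the second term is at most $\mathbb P[0<\phi(S)\le4g-16]$. For a fixed $g>4$, this event is a difference of two nested convex sets. Hence the second term is at most $c\varepsilon+2\Lambda\varepsilon\,\mathbb P[g>4]$.

Taking the supremum over $C$ in the two bounds gives $\Lambda\varepsilon=\Delta_{kL}\le c\varepsilon+\Lambda\varepsilon/2$. Thus $\Lambda\le2c$. □

### 3.1 General Random Variables

We begin with the first condition in eq.(5), which follows from a Taylor expansion.

**Lemma 2.** *For all $t\ge\beta^2$, we have $\|(\mathcal V-\mathcal N)\mathcal N^t\|\le5\beta t^{-3/2}$.*

*Proof.* Let $|h|\le1$ and $f(x)=\mathbb E[h(x+\sqrt t\,\mathbf g)]$. The entries of $t^{r/2}\nabla^rf(x)$ are Hermite coefficients of a function bounded by one, so $\|\nabla^rf(x)\|_F\le\sqrt{r!}\,t^{-r/2}$. Hence $f(x)$ differs from its cubic Taylor polynomial at zero by at most $\min(|x|^3t^{-3/2},|x|^4t^{-2})$. The expectation of this remainder is at most $\beta t^{-3/2}$ for $x=\mathbf v$. For $x=\mathbf g$, it is at most $3n^2t^{-2}\le3\beta t^{-3/2}$.

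The first two moments of $\mathbf v$ and $\mathbf g$ agree, and the third moments of $\mathbf g$ vanish. The triangle inequality gives $\|\mathbb E[\mathbf v^{\otimes3}]\|_F\le\mathbb E|\mathbf v|^3$. The coordinates of $\mathbf v$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[\mathbf v^{\otimes3}]\|_F^2\le\sum_{i,j}\mathbb E[v_i^2v_j^2]=\mathbb E|\mathbf v|^4$. The cubic term thus contributes at most $\beta t^{-3/2}$ to $|\mathbb E[f(\mathbf v)]-\mathbb E[f(\mathbf g)]|$. □

We now construct the noise for the second condition. The dimension does not appear in the statement.

**Lemma 3.** *For every integer $k\ge\max(2,\beta^2)$, there is a positive definite matrix $\Theta$ with $\|\Theta\|_F\le8k$ and:*

$$\mathcal{KL}(\mathcal V^k\mathcal N_\Theta\,||\,\mathcal N^k\mathcal N_\Theta)\le c\beta/\sqrt k$$

*Proof.* Let $X_1,X_1',\dots,X_k,X_k'$ be independent copies of $\mathbf v/\sqrt k$. Define:

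$$S=\textstyle\sum_iX_i,\quad D_i=X_i'-X_i,\quad\omega_i=\min(|D_i|^2,1),\quad M=k\,\mathbb E[\omega_1D_1D_1^{\mathrm T}],\quad\lambda=\operatorname{tr}M$$

Since $k\,\mathbb E[D_1D_1^{\mathrm T}]=2I$, we have $0\prec M\preceq2I$. Also, $\lambda\le k\min(\mathbb E|D_1|^3,\mathbb E|D_1|^4)\le16\beta/\sqrt k$.

Round each eigenvalue of $M^{1/2}$ up to an integer power of two. Call the resulting matrix $\Theta_0=\sum_h2^h\Pi_h$, where the $\Pi_h$ are its spectral projections. Then $\|\Theta_0\|_F\le2\sqrt\lambda\le8$, and:

$$\|\Theta_0^{-1/2}M\Theta_0^{-1/2}\|_F^2=\textstyle\sum_h4^{-h}\|\Pi_hM\Pi_h\|_F^2\le\lambda\tag{11}$$

We take $\Theta=k\Theta_0$ and show that the divergence is at most $c\lambda$.

**Reduction to the score.** For $t\in[0,1]$, let $\Gamma=(\Theta_0^2+t^2I)^{1/2}$ and $W=\sqrt t\,\Gamma^{-1/2}$. Then $tI\preceq\Gamma\preceq3I$, $\frac t3I\preceq W^2\preceq I$ and $d\Gamma/dt=W^2$.

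Let $Y=S+N$ with an independent $N\sim\mathcal N_\Gamma$. Let $p$ be the density of $Y$, and let $q$ be the density of $\mathcal N_{I+\Gamma}$. Define $H(t)=\mathcal{KL}(p||q)$, $\rho=\nabla\log(p/q)(Y)$ and $r=(I+\Gamma)\rho$. We need to bound $H(0)$.

De Bruijn's identity in matrix form [19] gives $-H'(t)=\frac12\mathbb E|W\rho|^2\le\frac12\mathbb E|Wr|^2$. The Gaussian log-Sobolev inequality gives $tH(t)\le\frac t2\mathbb E|r|^2\le\frac32\mathbb E|Wr|^2$. Since $H$ is nonincreasing, $H(1)\le2\int_0^1tH(t)\,dt$. Therefore:

$$H(0)\le4\int_0^1\mathbb E|Wr|^2\,dt\tag{12}$$

**A representation of the score.** Let $\eta=\Gamma^{-1}N$. Since $\nabla\log p(Y)=-\mathbb E[\eta\mid Y]$, we have $r=\mathbb E[S-\eta\mid Y]$. Let $\chi_i$ be the indicator of $|D_i|^2\le t$, and define:

$$E_i=e^{\frac12D_i^{\mathrm T}\eta-\frac18D_i^{\mathrm T}\Gamma^{-1}D_i},\quad\zeta_i=\chi_iE_iD_i,\quad\tau_i=\tfrac12\left(\chi_iD_iD_i^{\mathrm T}-\mathbb E[\chi_iD_iD_i^{\mathrm T}]\right)$$

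The factor $E_i$ is the density of the shift of $N$ by $D_i/2$. Thus, for any bounded function $f$:

$$\mathbb E[\zeta_if(Y)]=\mathbb E[\chi_iD_i\,f(S+D_i/2+N)]=0$$

The last equality holds because exchanging $X_i$ and $X_i'$ fixes $S+D_i/2$ and reverses $D_i$. Hence $\mathbb E[\zeta_i\mid Y]=0$. The same argument gives $\mathbb E[\tau_l\zeta_i\mid Y]=0$ for $l\ne i$. We also have $\mathbb E[\sum_iD_i\mid Y]=-\mathbb E[S\mid Y]$.

Let $\bar\zeta=\mathbb E[\zeta_1\mid\eta]$ and $b=k\bar\zeta-\eta$. We conclude that $r$ is the conditional expectation, given $Y$, of:

$$\sum_i(\zeta_i-D_i)-\eta-\frac k{k-1}\sum_{l\ne i}\tau_l\zeta_i=U_1-U_2-U_3+b$$

where:

$$U_1=\sum_i(\zeta_i-\bar\zeta-D_i-\tau_i\eta),\quad U_2=\frac k{k-1}\sum_{l\ne i}\tau_l(\zeta_i-\bar\zeta),\quad U_3=\sum_l\tau_lb$$

**The three fluctuation terms.** Let $E_i^\circ=E_i-1-D_i^{\mathrm T}\eta/2$. Given $\eta$, the vector $U_1$ is the centered sum of the independent vectors $D_i(\chi_iE_i^\circ-(1-\chi_i))$. We have $\mathbb E[(E_i^\circ)^2\mid D_i]=e^x-1-x$ with $x=D_i^{\mathrm T}\Gamma^{-1}D_i/4\le|D_i|^2/(4t)$. Therefore:

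$$\int_0^1\mathbb E|U_1|^2\,dt\le k\,\mathbb E\left[|D_1|^2\int_0^1\min(1,|D_1|^4/t^2)\,dt\right]\le2\lambda$$

For the other two terms, we use the following bounds:

$$k\operatorname{tr}\mathbb E[\tau_1^2]\le\lambda/4,\qquad k\,\mathbb E[\tau_1^2]\preceq\tfrac t2I,\qquad k\,\mathbb E[\zeta_1\zeta_1^{\mathrm T}]\preceq2e^{1/4}I\preceq3I$$

Given $\eta$, two summands of $U_2$ are orthogonal unless they involve the same unordered pair of indices. Hence $\mathbb E|U_2|^2\le4k^2\,\mathbb E|\tau_1\zeta_2|^2\le3\lambda$. The $\tau_l$ are centered and independent of each other and of $b$, so $\mathbb E|U_3|^2\le\frac t2\mathbb E|b|^2\le\frac32\mathbb E|Wb|^2$.

By eq.(12) and $W\preceq I$, it remains to show that $\int_0^1\mathbb E|Wb|^2\,dt\le c\lambda$.

**The bias term.** Since $\mathbb E[\chi_1D_1]=0$, we can write $b=b'-\frac12B\eta$, where:

$$B=k\,\mathbb E[(1-\chi_1)D_1D_1^{\mathrm T}],\qquad b'=k\,\mathbb E[\chi_1E_1^\circ D_1\mid\eta]$$

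The matrices $\Gamma$ and $\Theta_0$ commute and $\Gamma\succeq\Theta_0$. Thus:

$$\mathbb E|WB\eta|^2=t\,\|\Gamma^{-1/2}B\Gamma^{-1/2}\|_F^2\le t\,k^2\,\mathbb E\left[(1-\chi_1)(1-\chi_2)(D_1^{\mathrm T}\Theta_0^{-1}D_2)^2\right]$$

We have $\int_0^1t(1-\chi_1)(1-\chi_2)\,dt\le\omega_1\omega_2$. By eq.(11), the integral of the above expression is at most $\lambda$.

Let $a=D_1^{\mathrm T}\Gamma^{-1}D_2$. When $\chi_1\chi_2=1$, we have $|a|\le1$. Reversing $D_1$ preserves its law, so only the even part in $a$ contributes to the following expectation:

$$\mathbb E|Wb'|^2=t\,k^2\,\mathbb E\left[\chi_1\chi_2\,a\,(e^{a/4}-1-a/4)\right]\le t\,k^2\,\mathbb E[\chi_1\chi_2\,a^4]$$

Let $x_h=D_1^{\mathrm T}\Pi_hD_2$ and $\kappa_h=\sqrt{2^ht/(4^h+t^2)}$. Then $\sum_h\kappa_h\le7$ and $\int_0^\infty\kappa_h\,dt/t\le4$. By Hölder's inequality:

$$t\,a^4=\frac1t\Big(\sum_h\kappa_h2^{-h/2}x_h\Big)^4\le\frac{7^3}t\sum_h\kappa_h4^{-h}x_h^4$$

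When $\chi_1\chi_2=1$, we also have $x_h^2\le\omega_1\omega_2$. Finally, $k^2\,\mathbb E[\omega_1\omega_2x_h^2]=\|\Pi_hM\Pi_h\|_F^2$. Integrating over $t$ and applying eq.(11) gives $\int_0^1\mathbb E|Wb'|^2\,dt\le c\lambda$. □

These lemmas give our main result.

**Theorem 4.** *There is an absolute constant $c$ such that, for all $n,m\ge1$ and every distribution on $\mathbb R^n$ with positive definite covariance and a finite third moment:*

$$\Delta_m\le\frac c{\sqrt m}\min\left(\mathbb E|\mathbf v|^3,\sqrt{\mathbb E|\mathbf v|^4}\right)$$

*Proof.* Let $k=\lceil c'\beta^2\rceil$ for a large absolute constant $c'$. Lemma 2 gives the first condition in eq.(5). Lemma 3 and Pinsker's inequality give the second, with $\|\Theta\|_F\le8k$. Lemma 1 then gives $\Delta_m\le c\sqrt{9k/m}$. □

The bound cannot be improved. The first part below is an elementary form of the lower bound in [17]. The second shows that order $n^2$ samples can be needed even for vectors of constant length.

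**Theorem 5.** *The bound in Theorem 4 is tight. For every $n$, $\boldsymbol\mu$ and positive definite $\boldsymbol\Sigma$:*

*(i) For $p\in\{3,4\}$ and any $a\ge n^{p/(2p-4)}$, there is a distribution with $(\mathbb E|\mathbf v|^p)^{1/(p-2)}\le4a$ and $\Delta_m\ge\frac3{20}\min(1,a/\sqrt m)$ for all $m$.*

*(ii) There is a distribution with $|\mathbf v|=\sqrt n$ and $\Delta_m\ge1-cm/n^2$ for all $m>n$.*

*Proof.* It suffices to construct $\mathbf v$ and to set $\mathbf z=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\mathbf v$. Let $\mathbf s$ be the normalized sum in eq.(1).

For (i), let $v_1=\pm a$ with probability $1/(2a^2)$ each, and $v_1=0$ otherwise. Let the other coordinates be independent signs. Then $\mathbb E|\mathbf v|^p\le2(a^{p-2}+n^{p/2})\le4a^{p-2}$. With probability at least $3/4$, the coordinate $s_1$ lies in $[-2,2]$, where it has at most $1+4\sqrt m/a$ possible values. The most likely of these values defines a hyperplane with the claimed probability and with Gaussian measure zero.

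For (ii), let $d=n+1$, $q=1/d$ and $\lambda=m/d\ge1$. We may assume $d\ge20$. Identify $\mathbb R^n$ with the hyperplane $\mathbf 1^\perp\subset\mathbb R^d$, and let $\mathbf v=\sqrt d\,(\mathbf e_I-q\mathbf 1)$ for a uniform index $I$. Then $s_i=(N_i-\lambda)/\sqrt\lambda$, where $(N_1,\dots,N_d)$ is multinomial.

Consider the convex function $f(\mathbf s)=\sum_ie^{s_i}$. Its summands are negatively correlated and have bounded second moments, both for $\mathbf s$ and for the matching Gaussian vector. Both variances are therefore at most $cd$. On $[0,1]$, the cumulant generating function of a Bernoulli variable with mean $q$ has third derivative at least $q/2$. Hence:

$$\log\mathbb E[e^{s_i}]\ge\frac{1-q}2+\frac1{12\sqrt\lambda}$$

The Gaussian value is $(1-q)/2$, so the two means of $f$ differ by at least $d/(12\sqrt\lambda)$. Take the sublevel set of $f$ at the midpoint of these means. Chebyshev's inequality gives $\Delta_m\ge1-c\lambda/d$. □

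### 3.2 Sub-Gaussian Random Variables

We use the notion of sub-Gaussianity adopted in [13], which is also known as strict sub-Gaussianity [4]. It is stronger than having sub-Gaussian tails, and a bounded vector need not satisfy it.

**Definition 6.** *The vector $\mathbf z$ is strictly sub-Gaussian if $\mathbb E[e^{u^{\mathrm T}\mathbf v}]\le e^{|u|^2/2}$ for all $u\in\mathbb R^n$.*

Under this assumption, a second moment computation replaces both Lemma 2 and Lemma 3.

**Lemma 7.** *If $\mathbf z$ is strictly sub-Gaussian and $t\ge\sqrt n$, then $\|(\mathcal V-\mathcal N)\mathcal N^t\|\le2\sqrt n/(1+t)^2$.*

*Proof.* Expanding Definition 6 at the origin gives $\mathbb E[(u^{\mathrm T}\mathbf v)^3]=0$ and $\mathbb E[(u^{\mathrm T}\mathbf v)^4]\le3|u|^4$. Averaging over a standard Gaussian $u$ gives $\mathbb E|\mathbf v|^4\le n^2+2n$. Thus $|\mathbf v|^2$ has variance at most $2n$.

Let $s=1/(1+t)$, so that $s\le1/2$ and $ns^2\le1$. Let $\chi^2$ be the Chi-squared divergence of $\mathcal V\mathcal N^t$ from $\mathcal N^{1+t}$. For an independent copy $\mathbf v'$, a Gaussian integration gives:

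$$1+\chi^2=(1-s^2)^{-n/2}\ \mathbb E\exp\left(\frac{2s\,\mathbf v^{\mathrm T}\mathbf v'-s^2|\mathbf v|^2-s^2|\mathbf v'|^2}{2(1-s^2)}\right)$$

Apply $xx'\le(x^2+x'^2)/2$ to the two factors that contain the norms. Then use symmetry, and integrate out $\mathbf v'$ with Definition 6. We obtain:

$$1+\chi^2\le(1-s^2)^{-n/2}\,\mathbb E[e^{-\gamma|\mathbf v|^2}],\qquad\gamma=\frac{s^2(1-2s^2)}{2(1-s^2)^2}\in\left[\frac{s^2-s^4}2,\frac{s^2}2\right]$$

Since $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb E[e^{\gamma(n-|\mathbf v|^2)}]\le1+2n\gamma^2\le1+ns^4/2$. Using $-\log(1-s^2)\le s^2+s^4$, the terms of order $ns^2$ cancel and $\log(1+\chi^2)\le\frac32ns^4$. This quantity bounds the Kullback-Leibler divergence, and Pinsker's inequality completes the proof. □

The lemma gives a bound for convex sets, and also a bound for all events after a small perturbation.

**Theorem 8.** *If $\mathbf z$ is strictly sub-Gaussian, then $\Delta_m\le c\sqrt{n/m}$. Moreover, let $\sigma>0$ and $\widetilde{\boldsymbol\mu}=\widehat{\boldsymbol\mu}+\sigma\boldsymbol\Sigma^{1/2}\mathbf g/\sqrt m$, with $\mathbf g$ independent of the samples. Then:*

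$$d_{TV}\left(\widetilde{\boldsymbol\mu},\ \boldsymbol\mu+\sqrt{\tfrac{1+\sigma^2}m}\,\boldsymbol\Sigma^{1/2}\mathbf g\right)\le\frac{\sqrt n}{\sigma^2m}\tag{13}$$

*Proof.* By eq.(3) and Lemma 7, we have $\|(\mathcal V^r-\mathcal N^r)\mathcal N^t\|\le2\sqrt n/t$ for all $r$ and all $t\ge\sqrt n$. The inequality is trivial for smaller $t$. Taking $r=m$ and $t=\sigma^2m$ gives eq.(13).

The same estimates give eq.(5) with $k=\lceil120\sqrt n\rceil$ and $\Theta=kI$. Since $\|\Theta\|_F=k\sqrt n$, Lemma 1 gives the first claim. □

The order $\sqrt n$ of the sample size in eq.(13) is optimal for fixed $\sigma\le1$.

**Theorem 9.** *For every $n$, $\boldsymbol\mu$ and positive definite $\boldsymbol\Sigma$, there is a strictly sub-Gaussian distribution with $\Delta_m\ge1-cm^2/n$. For the same distribution and all $\sigma\in(0,1]$, the left-hand side of eq.(13) is at least $1-cm^2/n$.*

*Proof.* Let $\mathbf v$ have independent sign coordinates, and let $\sigma\in[0,1]$. Consider the convex function $f(x)=\sum_ix_i^4$ at $x=\sqrt m\,\boldsymbol\Sigma^{-1/2}(\widetilde{\boldsymbol\mu}-\boldsymbol\mu)$. Its mean is smaller than the Gaussian mean by $2n/m$, and both variances are at most $cn$. Apply Chebyshev's inequality at the midpoint of the two means. The case $\sigma=0$ gives the bound on $\Delta_m$. □

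## 4 PAC-Bayes Finite-Sample Bounds

We now return to linear classifiers. As in [13], priors $\mathcal P$ and posteriors $\mathcal Q$ are supported on the ellipsoid:

$$\mathcal H=\{\mathbf w\mid\mathbf w^{\mathrm T}(\boldsymbol\Sigma+\boldsymbol\mu\boldsymbol\mu^{\mathrm T})\mathbf w=1\}$$

This set depends on the second moments of the features, but not on the labels. Let $\overline{\mathbf w}_{\mathcal Q}$ be the mean of $\mathcal Q$, and let $\mathcal R(\mathcal Q)=\mathbb E_{\mathbf w\sim\mathcal Q}[\mathcal R(\mathbf w)]$ be the Gibbs risk. The one-sided Chebyshev inequality gives [13, Theorem 6]:

$$\mathcal R(\mathcal Q)\le1-(\overline{\mathbf w}_{\mathcal Q}^{\mathrm T}\boldsymbol\mu)_+^2\tag{14}$$

A *penalty* is any function $\mathcal B(\mathcal Q)\in(-\infty,+\infty]$ that does not depend on the samples. Its *confidence level* is the probability of the event:

$$(\forall\mathcal Q)\quad\overline{\mathbf w}_{\mathcal Q}^{\mathrm T}(\widehat{\boldsymbol\mu}-\boldsymbol\mu)\le\mathcal B(\mathcal Q)/\sqrt m\tag{15}$$

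Its *Gaussian level* is the same probability for Gaussian data with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$.

### 4.1 General Random Variables

Every penalty has its Gaussian level, up to an error that does not depend on the penalty.

**Theorem 10.** *The supremum over all penalties of the gap between the confidence level and the Gaussian level equals $\Delta_m$. In particular, if $\mathcal B$ has Gaussian level at least $1-\delta$, then with probability at least $1-\delta-c\beta/\sqrt m$:*

$$(\forall\mathcal Q)\quad\mathcal R(\mathcal Q)\le1-\left(\overline{\mathbf w}_{\mathcal Q}^{\mathrm T}\widehat{\boldsymbol\mu}-\mathcal B(\mathcal Q)/\sqrt m\right)_+^2\tag{16}$$

*Proof.* Eq.(15) states that the normalized sum in eq.(1) lies in an intersection of closed halfspaces. The gap is therefore at most $\Delta_m$. Conversely, $\mathcal H$ contains a vector in every direction. Thus any nonempty compact convex set $C$ is obtained from $\mathcal B(\mathcal Q)=\max_{x\in C}\overline{\mathbf w}_{\mathcal Q}^{\mathrm T}\boldsymbol\Sigma^{1/2}x$. The last claim follows from Theorem 4 and eq.(14). □

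By Theorem 5, the order $\beta/\sqrt m$ of the gap is the best possible. We give two examples. The first replaces the Chi-squared divergence of [13] with the Kullback-Leibler divergence. The second covers all weight vectors in an arbitrary class.

**Corollary 11.** *Eq.(16) holds with probability at least $1-\delta-c\beta/\sqrt m$ for each of the following penalties:*

*(i) For any prior $\mathcal P$, the penalty $\mathcal B(\mathcal Q)=\sqrt{\frac83\left(\mathcal{KL}(\mathcal Q||\mathcal P)+\log\frac2\delta\right)}$.*

*(ii) For any nonempty class $\mathcal H_0\subseteq\mathcal H$, the penalty equal to $q_\delta$ at point masses in $\mathcal H_0$ and to $+\infty$ elsewhere. Here $q_\delta$ is the $(1-\delta)$-quantile of $G=\sup_{\mathbf w\in\mathcal H_0}\mathbf w^{\mathrm T}\boldsymbol\Sigma^{1/2}\mathbf g$, and $q_\delta\le\mathbb E[G]+\sqrt{2\log(1/\delta)}$.*

*Proof.* For $\mathbf w\in\mathcal H$, the variable $\xi_{\mathbf w}=\mathbf w^{\mathrm T}\boldsymbol\Sigma^{1/2}\mathbf g$ has variance at most one, so $\mathbb E[e^{3\xi_{\mathbf w}^2/8}]\le2$. By Markov's inequality, $\mathbb E_{\mathbf w\sim\mathcal P}[e^{3\xi_{\mathbf w}^2/8}]\le2/\delta$ with probability at least $1-\delta$. On this event, the change of measure inequality and Jensen's inequality give $\frac38(\mathbb E_{\mathbf w\sim\mathcal Q}[\xi_{\mathbf w}])^2\le\mathcal{KL}(\mathcal Q||\mathcal P)+\log\frac2\delta$ for all $\mathcal Q$. This proves (i).

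In (ii), the Gaussian level is at least $1-\delta$ by definition. The bound on $q_\delta$ follows from Gaussian concentration. □

These statements are informative when $m$ exceeds a constant multiple of $\beta^2$, which is at least $n^2$. The guarantee for the Gibbs-Fisher function in [13, Theorem 9] has a comparable requirement, in terms of the uncentered fourth moment.

### 4.2 Sub-Gaussian Random Variables

For strictly sub-Gaussian data and $\mathbf w\ne\mathbf 0$, the Chernoff bound gives [13, Theorem 4]:

$$\mathcal R(\mathbf w)\le\psi(\mathbf w)\equiv\exp\left(-\frac{(\mathbf w^{\mathrm T}\boldsymbol\mu)_+^2}{2\,\mathbf w^{\mathrm T}\boldsymbol\Sigma\mathbf w}\right)$$

Fewer samples now suffice. With the perturbed mean, a Gaussian analysis also carries over to learning rules that have no convex structure.

**Theorem 12.** *Let $\mathbf z$ be strictly sub-Gaussian. Then Theorem 10 and Corollary 11 hold with $c\sqrt{n/m}$ in place of $c\beta/\sqrt m$. Moreover, let $\widetilde{\boldsymbol\mu}$ be as in Theorem 8, which requires knowledge of $\boldsymbol\Sigma$. Every measurable rule $\widehat{\mathbf w}:\mathbb R^n\to\mathbb R^n\setminus\{\mathbf 0\}$ satisfies:*

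$$\mathbb E\left[\mathcal R(\widehat{\mathbf w}(\widetilde{\boldsymbol\mu}))\right]\le\mathbb E\left[\psi\left(\widehat{\mathbf w}\Big(\boldsymbol\mu+\sqrt{\tfrac{1+\sigma^2}m}\,\boldsymbol\Sigma^{1/2}\mathbf g\Big)\right)\right]+\frac{\sqrt n}{\sigma^2m}$$

*Proof.* For the first claim, use Theorem 8 in place of Theorem 4. For the second, apply eq.(13) to the function $\psi\circ\widehat{\mathbf w}$, which takes values in $[0,1]$. □

## 5 Concluding Remarks

Three questions remain. We did not optimize the absolute constant in Theorem 4, and the value given by our proof is large. Our recursion uses identically distributed samples, and it would be useful to extend it to independent samples with different distributions. Finally, for the unperturbed mean of strictly sub-Gaussian data, Theorems 8 and 9 place the required sample size between order $\sqrt n$ and order $n$. We have not determined the exact order in that case.

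# A Gaussian Measure of Boundary Layers

Nazarov [18] proved the following. Let $\varphi_A$ be the density of the centered Gaussian law with inverse covariance $A$. Then the surface integral of $\varphi_A$ over the boundary of any convex body is at most $c_0\|A\|_F^{1/2}$, where $c_0$ is an absolute constant.

Let $X$ be a Gaussian vector with any mean and with inverse covariance $A$, where $\|A\|_F\le\varepsilon^2$. Let $N\sim\mathcal N_V$ be independent of $X$, with $V\preceq jI$. Let $\phi$ be the signed distance to a nonempty compact convex set. For all real $a<b$, the proof of Lemma 1 uses three estimates:

$$\begin{aligned}\mathbb P[a<\phi(X)\le b]&\le c_0\,\varepsilon\,(b-a)\\ d_{TV}(X,X+N)&\le\varepsilon\sqrt j\\ \mathbb P[\phi(X)\le a<\phi(X+N)]&\le(c_0+1)\,\varepsilon\sqrt j\end{aligned}$$

The sublevel sets of $\phi$ are convex, and eq.(4) shows that $|\nabla\phi|=1$ almost everywhere. The first estimate follows from the coarea formula and Nazarov's theorem.

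The Kullback-Leibler divergence of $X+N$ from $X$ is at most $\frac14\|A^{1/2}VA^{1/2}\|_F^2\le j^2\varepsilon^4/4$. By Pinsker's inequality, the distance in the second estimate is at most $\min(1,j\varepsilon^2)\le\varepsilon\sqrt j$.

By the second estimate, the probability in the third exceeds $\mathbb P[\phi(X+N)\le a<\phi(X)]$ by at most $\varepsilon\sqrt j$. Given $X$, the variable $u(X)^{\mathrm T}N$ is a centered Gaussian with variance at most $j$. By eq.(4), the latter probability is at most $\mathbb P[0<\phi(X)-a\le\sqrt j\,g]$, for an independent standard normal $g$. The first estimate bounds this by $c_0\varepsilon\sqrt j$.

# B Bounds for Repeated Smoothing

We use the notation of Lemma 1. Thus eq.(6) holds, and $\sup_C|\nu_l(C)|\le\Lambda\theta/\sqrt l$ for $l\le L$.

Let $|\cdot|_*$ be a seminorm on finite signed measures such that $|\kappa\nu|_*\le\|\kappa\|\,|\nu|_*$. Assume that for some $s,s'\in[0,1]$ and all $1\le l\le L$:

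$$|\nu_l|_*\le a\,l^{-s},\qquad|\,l\,(\mathcal U-\mathcal G)\mathcal G^{l-1}\mathcal N|_*\le b\,l^{-s'}$$

We claim that $|\nu_l\mathcal N^j|_*\le2^{-j}a\,l^{-s}+2b\,l^{-s'}$ for all $l\le L$ and all integers $j\ge0$.

Telescoping as in eq.(3) and substituting $\mathcal U^{l-i}=\mathcal G^{l-i}+\nu_{l-i}$ gives Bergström's identity:

$$\nu_l=l\,(\mathcal U-\mathcal G)\mathcal G^{l-1}+\sum_{i=1}^{l-1}(\mathcal U-\mathcal G)\mathcal G^{i-1}\nu_{l-i}$$

For $j\ge1$, convolve with $\mathcal N^j$ and apply eq.(6):

$$|\nu_l\mathcal N^j|_*\le b\,l^{-s'}+\frac1{20}\sum_{i=1}^{l-1}i^{-3/2}\,|\nu_{l-i}\mathcal N^{j-1}|_*$$

For any exponent $s\in[0,1]$, we have:

$$\sum_{i=1}^{l-1}i^{-3/2}\left(\frac l{l-i}\right)^s\le\sum_{i=1}^{l-1}\left(i^{-3/2}+\frac1{\sqrt{i(l-i)}}\right)\le10$$

The claim follows by induction on $j$. We apply it to three seminorms.

For the norm $\|\cdot\|$, take $a=2$, $s=0$, $b=1/20$ and $s'=1/2$. This gives:

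$$\|\nu_L\mathcal N^j\|\le2^{1-j}+\varepsilon\tag{17}$$

For the supremum over convex sets, take $a=\Lambda\theta$, $b=1/20$ and $s=s'=1/2$. This gives:

$$\sup_{C\text{ convex}}|\nu_L\mathcal N^j(C)|\le2^{-j}\Lambda\varepsilon+\varepsilon\tag{18}$$

Finally, let $\mathcal S$ be a difference of two nested convex sets. Assume that $\|\mathcal G^l\|_{\mathcal S}\le w/\sqrt l$ for all $l\ge1$, with $w\ge1$. Since $|\nu_l|\le\mathcal U^l+\mathcal G^l$, we have $\|\nu_l\|_{\mathcal S}\le2(w+\Lambda\theta)/\sqrt l$.

For $l\ge2$, split $\mathcal G^{l-1}$ into the powers $\lfloor(l-1)/2\rfloor$ and $\lceil(l-1)/2\rceil$. Using eq.(6) for the first power and the assumption on $\mathcal S$ for the second:

$$\|\,l\,(\mathcal U-\mathcal G)\mathcal G^{l-1}\mathcal N\|_{\mathcal S}\le\frac l{20}\left(\frac l2\right)^{-3/2}w\sqrt{\frac3l}\le\frac w{2l}$$

The final bound also holds for $l=1$, by eq.(6). The claim with $s=1/2$ and $s'=1$ gives:

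$$\|\nu_L\mathcal N^j\|_{\mathcal S}\le2^{1-j}\,\frac{w+\Lambda\theta}{\sqrt L}+\frac wL\tag{19}$$

In Lemma 1, we use eq.(19) with $\mathcal S=\mathcal S_{2j}$, $w=2c_1j\theta$ and $j/2$ smoothing steps, together with $\theta/L\le\varepsilon^2$.
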